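# Constant-Factor Optimal Differential Privacy in Norms of Finite Cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least error with which $d$ linear queries can be answered under pure differential privacy. For Euclidean error, Hardt and Talwar came within a factor $O(\log^{3/2}d)$ of the optimum, and Bhaskara, Dadush, Krishnaswamy and Talwar came within $O(\log d)$.

We give a polynomial-time mechanism that is within a constant factor of the optimum for every query matrix and every error norm of finite cotype. These norms include $\ell_p$ and the Schatten $p$-norms for each fixed $1\le p<\infty$. A second mechanism achieves a constant factor in *every* error norm, including maximum error and the operator norm, whenever the dual of the sensitivity norm has finite cotype. The factor depends only on the cotype parameters. In both cases we identify the optimum, up to that factor, with one quantity defined through Fisher information.

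## 1 Introduction

A curator who publishes statistics about sensitive records has to perturb them. Differential privacy [DMNS06] specifies what the perturbation must hide, but not how to choose it. Hardt and Talwar [HT10] studied how to find, for a given set of linear queries, a perturbation that is nearly the best possible for those queries.

We work in their model and allow general norms. A database is a vector $x\in\mathbb R^n$, and a query is a linear map $F\colon\mathbb R^n\to\mathbb R^d$. Two databases are adjacent if $\|x-x'\|_{\rm adj}\le1$. In [HT10] this norm is $\ell_1$. The image $K$ of its unit ball under $F$ is the *sensitivity body*.

The error of a mechanism is $\sup_x\mathbb E\|a-Fx\|_L$, where $a$ is its answer on $x$ and $\|\cdot\|_L$ is a norm with unit ball $L$. We write $\mathrm{opt}$ for the infimum of the error over all $\varepsilon$-differentially private mechanisms, efficient or not. Throughout, $0<\varepsilon\le1$. Three examples show why we let the norms vary.

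**Tables.** If $x$ is a histogram and $Fx$ is a collection of contingency tables, then $\ell_1$ error measures the total miscount. The $\ell_p$ error for large $p$ emphasizes the worst cells.

**Matrices.** If each person holds a vector $z$ and the statistic is $\sum zz^\top$, the answer is a matrix. Its error is naturally measured in the trace norm or another Schatten norm.

**Bounded attributes.** If $x$ is a sum of personal vectors lying in a cube or a Euclidean ball, then adjacency is measured in $\ell_\infty$ or $\ell_2$. The body $K$ is a zonotope or an ellipsoid.

### 1.1 Our results

A norm has *cotype $q\in[2,\infty)$ with constant $C_q$* if, for all finite sequences of vectors and independent uniform signs,
$$\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum_i\pm v_i\Big\|.$$
For $1\le p<\infty$, the $\ell_p$ and Schatten $p$-norms have cotype $\max\{2,p\}$, with constants independent of the dimension [Tom74].

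Let $J(Y)$ be the Fisher information matrix of a random vector $Y$, and let $G$ be a standard Gaussian vector. For symmetric convex bodies $D$ and $N$, put
$$\Gamma(D,N)=\inf\big\{\mathbb E\|J(Y)^{1/2}G\|_N:\ \mathbb E\|Y\|_D\le1\big\}.$$
Write $K^\circ$ for the polar of $K$. We treat two cases.

- **Case I.** The error norm has cotype $q$ with constant $C_q$, and $K$ is arbitrary. Put $(D,N)=(K^\circ,L)$.
- **Case II.** The norm $\|\cdot\|_{K^\circ}$ has cotype $q$ with constant $C_q$, and $L$ is arbitrary. Put $(D,N)=(L,K^\circ)$.

The letter $\kappa$ denotes quantities bounded by $(2C_q)^{O(q^2)}$. They do not depend on $d$, $n$, $F$ or $\varepsilon$.

**Theorem 1.1.** In both cases, $\mathrm{opt}\ge\Gamma(D,N)/(\kappa\varepsilon)$.

**Theorem 1.2.** In both cases, some $\varepsilon$-differentially private mechanism has error at most $\kappa\,\Gamma(D,N)/\varepsilon$.

**Efficient mechanisms.** We count arithmetic operations on reals, draws of uniform random reals, and evaluations of $\|\cdot\|_K$ and $\|\cdot\|_L$. Inner and outer radii of both bodies are given, and the running time may depend polynomially on their logarithms. For $K=FB_1^n$, evaluating $\|\cdot\|_K$ is a linear program.

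**Theorem 1.3 (main theorem).** Fix $q$ and $C_q$. In both cases there is an $\varepsilon$-differentially private mechanism that runs in time polynomial in $d$ and $1/\varepsilon$ and has error at most $\kappa\cdot\mathrm{opt}$.

**Corollary 1.4.** A polynomial-time mechanism is optimal up to a factor depending only on $p$ in each of these settings:

1. every $F$ and every adjacency norm, with error in $\ell_p$ or Schatten $p$-norm, for $1\le p<\infty$;
2. every $F$ and every error norm, with adjacency in $\ell_p$, for $1<p\le\infty$.

For the second item, note that $\|y\|_{K^\circ}=\|F^\top y\|_{p'}$, where the dual exponent $p'$ is finite.

| Error norm | Sensitivity body | Ratio to optimum | Reference |
|---|---|---|---|
| $\ell_2$ | any | $O(\log^{3/2}d)$ | [HT10] with [KL25] |
| $\ell_2$ (root mean square) | any | $O(\log d)$ | [BDKT12] |
| finite cotype | any | $O(1)$ | this paper |
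| any | $K^\circ$ of finite cotype | $O(1)$ | this paper |

*Figure 1: Approximation ratios of efficient mechanisms under pure privacy.*

We do not obtain a constant factor when neither norm has bounded cotype parameters. In particular, maximum error with $\ell_1$ adjacency and general $F$ is not covered. Like the main lower bound of [HT10], ours concerns mechanisms defined on all real databases. We have not optimized $\kappa$.

### 1.2 Previous work

Hardt and Talwar compared a recursive version of their $K$-norm mechanism with a lower bound given by volumes of projections of $K$. Their analysis assumed the hyperplane conjecture, which Klartag and Lehec [KL25] have since proved. Bhaskara et al. [BDKT12] obtained an unconditional ratio $O(\log^2d)$ for squared Euclidean error. To our knowledge this is the best published ratio for general queries. They also showed that one may restrict to noise independent of the database. Lemma 2.1 adapts their argument.

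For approximate privacy, correlated Gaussian noise is nearly optimal in several senses [NTZ13, ENU20, NiT24], but such noise is not purely private. Recent work on pure privacy [Fit26, Zou26] concerns worst-case rates for databases of a given size, whereas we compete with the optimum for each given $F$.

Several of our tools have precedents.

- The calculation in Proposition 5.3 applies the Cramér–Rao and Brascamp–Lieb inequalities to a negative power of a Laplace transform along the heat flow. This method is due to Nakamura and Tsuji [NaT24]; see also [CFL24]. We add killing outside a convex body.
- Eldan and Lehec [EL14] compared log-concave and Gaussian vectors through martingales.
- Brazitikos [Bra26] combines a martingale representation with the Poincaré inequality and with stopping in directions of large accumulated covariance. He also uses geometric averages of independent copies to bound Fisher information. Lemmas 2.6, 3.1 and 3.3 use related ideas.
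- The *information capacity* of Smirnov and Vershynin, discussed in [Bra26], minimizes the operator norm of Fisher information over densities on a body. It is a relative of $\Gamma$.
- The self-improving argument in Lemma 3.1 is in the spirit of Maurey and Pisier [MP76].

The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26, SZ26, BK26] enters only through Lemma 3.3. It is not needed in Case II or for $\ell_p$ error.

### 1.3 Overview and organization of the paper

Section 2 collects preliminaries. Section 3 contains every use of cotype. Its main point is that a martingale with bounded quadratic variation and small covariance has small norm.

Section 4 proves the lower bound. We add to a private noise vector a Gaussian that is hidden to the same degree in all directions. This splits the Gaussian into a part controlled by $K^\circ$ and a part controlled by $L$. One part bounds the Gaussian's norm, and the other yields a density of small Fisher information.

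Section 5 uses a Gaussian random walk, killed on leaving $D$, to build distributions that are nearly optimal for any one quadratic objective. Section 6 finds a good mixture of such objectives and combines $O(\log d)$ draws from it into a mechanism. Section 7 implements the mechanisms without giving up pure privacy.

## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm. For $S\succeq0$ put $\ell_N(S)=\mathbb E\|S^{1/2}G\|_N$. This is monotone in the semidefinite order. The *parallel sum* of positive definite matrices is $S:T=(S^{-1}+T^{-1})^{-1}$.

A change of coordinates applies an invertible map to $K$ and $L$, and its inverse transpose to $K^\circ$. It preserves $\mathrm{opt}$, $\Gamma$ and cotype.

We assume that $F$ is onto. Otherwise we work in its range, since moving each answer to a nearest point of the range at most doubles the error.

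### 2.1 Differential privacy

A mechanism $\{\mu_x\}$ is *$\varepsilon$-differentially private* if $\mu_x(E)\le e^\varepsilon\mu_{x'}(E)$ for all adjacent $x,x'$ and all measurable $E$.

Call a random vector $X$ *$a$-regular* if it has a density $e^{-V}$ with $|V(u)-V(v)|\le a\|u-v\|_K$. Releasing $Fx+(a/\varepsilon)X$ is then $\varepsilon$-differentially private. The converse holds up to a constant.

**Lemma 2.1.** For every $b>\mathrm{opt}$ there is a $1$-regular $X$ with finite second moment and $\mathbb E\|X\|_L\le C\varepsilon b$.

*Proof.* Take a private mechanism with error at most $b$. Let $\bar x$ be $x$ rounded to a grid so fine that $\|x-\bar x\|_{\rm adj}\le1/2$ and $\|F(x-\bar x)\|_L\le b$. Draw $x$ from the density $w\propto e^{-\varepsilon\|\cdot\|_{\rm adj}}$, draw $a\sim\mu_{\bar x}$, and put $X_0=a-Fx$. Then $\mathbb E\|X_0\|_L\le2b$. Applying privacy along a chain of adjacent databases gives
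$$\Pr(X_0\in E+Fz)=\int w(x-z)\,\mu_{\overline{x-z}}(E+Fx)\,dx\le e^{2+2\varepsilon\|z\|_{\rm adj}}\Pr(X_0\in E).$$

Add a small independent Gaussian to $X_0$. The result has expected norm at most $3b$ and a continuous density satisfying $p_0(u+v)\le e^{2+2\varepsilon\|v\|_K}p_0(u)$. The function
$$p_1(u)=\sup_v p_0(u+v)e^{-2\varepsilon\|v\|_K}$$
lies between $p_0$ and $e^2p_0$, and its logarithm is $2\varepsilon$-Lipschitz for $\|\cdot\|_K$.

Choose $\eta>0$ with $\eta\|\cdot\|_L\le\varepsilon\|\cdot\|_K$. The density proportional to $p_1e^{-\eta\|\cdot\|_L}$ is $3\varepsilon$-regular and has all moments. Its expected norm is at most $3e^2b$, because reweighting by a decreasing function of the norm cannot increase the expected norm. Scale it by $3\varepsilon$. ∎

### 2.2 Log-concave measures

We use Prékopa's theorem that marginals and convolutions preserve log-concavity. We also need the following results.

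**Fact 2.2.** Let $X$ have a log-concave density $e^{-V}$.

1. (Borell; see [BGVV14].) For any norm, if $\Pr(\|X\|\le r)\ge2/3$, then $\Pr(\|X\|>tr)\le Ce^{-ct}$. In particular $\mathbb E\|X\|\le Cr$. With the Paley–Zygmund inequality this also gives $\Pr(|X|^2\ge\frac12\mathbb E|X|^2)\ge c$.
2. (Brascamp–Lieb [BL76].) If $V$ is smooth and $\nabla^2V\succ0$, then $\operatorname{Cov}X\preceq\mathbb E(\nabla^2V(X))^{-1}$.
3. (Caffarelli [Caf00].) If $V-|\cdot|^2/(2t)$ is convex, then $X$ has the law of $\nabla\phi(G)$ for some $\phi$ with $0\preceq\nabla^2\phi\preceq\sqrt t\,I$.
4. (KLS theorem [BKL26, SZ26, BK26].) If $\operatorname{Cov}X=I$, then $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz $f$.

### 2.3 Fisher information

If $Y$ has density $\psi^2$ with $\psi\ge0$ in the Sobolev space $H^1$, then $J(Y)=4\int\nabla\psi\,\nabla\psi^\top$. The following properties are standard; see [Zam98] for the matrix form of Stam's inequality.

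**Fact 2.3.**

1. $J$ is convex under mixtures.
2. (Cramér–Rao.) $J(Y)\succeq(\operatorname{Cov}Y)^{-1}$.
3. (Stam.) $J(Y+Y')\preceq J(Y):J(Y')$ for independent $Y,Y'$.
4. Suppose $W\in L^2$ and $\mathbb E\nabla\varphi(Y)=\mathbb E[\varphi(Y)W]$ for all $\varphi\in C_c^\infty$. Then $Y$ has a density $p$ with $-\nabla\log p(Y)=\mathbb E[W\mid Y]$, and $J(Y)\preceq\mathbb EWW^\top$.

**Definition 2.4.** A matrix $S$ is *admissible for $D$* if $S\succeq J(Y)$ for some $Y$ with $\mathbb E\|Y\|_D\le1$. Thus $\Gamma(D,N)$ is the infimum of $\ell_N(S)$ over admissible $S$.

**Fact 2.5.** The admissible matrices form a convex set. If $S,T$ are admissible, so is $4(S:T)$. An admissible $S$ satisfies $ll^\top\preceq16S$ for all $l\in D^\circ$. If $D\supseteq rB_2^d$, then $dr^{-2}I$ is admissible.

*Proof.* For the first two claims, mix or average independent witnesses. For the third, let $\varphi(y)$ be $\langle l,y\rangle$ clipped to $[-2,2]$. Markov's inequality and integration by parts give
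$$\tfrac12|\langle l,v\rangle|\le|\mathbb E\partial_v\varphi(Y)|\le2\sqrt{v^\top Sv}.$$
For the last claim, take $Y=rG/\sqrt d$. ∎

The next lemma produces small Fisher information from maps whose Jacobians are close to a multiple of the identity only on average.

**Lemma 2.6.** Let $\omega_k,G_k$, for $k\ge1$, be mutually independent, with $G_k$ standard Gaussian. Let $f_k(\omega,g)$ be locally Lipschitz in $g$, with $\sup_k\mathbb E|f_k(\omega_k,G_k)|<\infty$. Suppose the Jacobian in $g$ at $(\omega_k,G_k)$ is $\sigma(I-Q_k)$, where $\sigma>0$, $Q_k$ is symmetric, and $\mathbb EQ_k^2\preceq\eta I$ with $\eta\le1/8$. Put $\Pi_0=I$, $\Pi_k=Q_1\cdots Q_k$, and
$$Y=\sum_k2^{-k}f_k(\omega_k,G_k),\qquad W=\sigma^{-1}\sum_k2^k\,\Pi_{k-1}G_k.$$
Then $\mathbb E\Pi_k\Pi_k^\top\preceq\eta^kI$, the pair $(Y,W)$ satisfies the hypothesis of Fact 2.3(4), and $J(Y)\preceq8\sigma^{-2}I$. The same holds for a finite sequence whose last $Q_k$ is zero.

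*Proof.* The bound on $\Pi_k$ follows by induction from independence. Gaussian integration by parts in $G_k$ gives
$$\mathbb E[(\Pi_{k-1}-\Pi_k)\nabla\varphi(Y)]=\sigma^{-1}2^k\,\mathbb E[\varphi(Y)\Pi_{k-1}G_k].$$
Summed over $k$, the left side telescopes to $\mathbb E\nabla\varphi(Y)$. The terms of $W$ are martingale differences, so $\mathbb EWW^\top\preceq\sigma^{-2}\sum_k4^k\eta^{k-1}I\preceq8\sigma^{-2}I$. ∎

## 3 Gaussian estimates from cotype

In this section $\|\cdot\|$ has cotype $q$ with constant $C_q$, and $\ell(S)=\mathbb E\|S^{1/2}G\|$. Set
$$\alpha=\frac1{2q},\qquad k=\lceil(6C_q)^{2q}\rceil,\qquad\beta=4k^2,\qquad\delta_0=(4\beta)^{-2q},$$
so that $\beta\delta_0^\alpha=1/4$.

Call $Z$ *$\delta$-small* if it is the terminal value of a continuous martingale started at $0$ whose quadratic variation matrix satisfies $\langle Z\rangle\preceq I$ almost surely and $\mathbb E\langle Z\rangle\preceq\delta I$. For example, $MG$ is $\delta$-small if $M$ is a random contraction independent of $G$ and $\mathbb EMM^\top\preceq\delta I$.

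**Lemma 3.1.** If $Z$ is $\delta$-small, then $\mathbb E\|Z\|\le\beta\delta^\alpha\,\mathbb E\|G\|$.

*Proof.* Let $w(\delta)$ be the supremum of $\mathbb E\|Z\|/\mathbb E\|G\|$ over $\delta$-small $Z$. For an independent Gaussian $G'$, the vector $Z+(I-\langle Z\rangle)^{1/2}G'$ is standard Gaussian, as its characteristic function shows. So $w\le1$ by Jensen's inequality. Equivalence of norms gives $w(\delta)=O(\sqrt\delta)$, with a constant depending on the space. Hence $\beta_*=\sup_{\delta>0}\delta^{-\alpha}w(\delta)$ is finite. We show that $\beta_*\le\beta$.

Let $Z_1,\dots,Z_k$ be independent copies of $Z$, each multiplied by an independent sign. Cotype and Jensen's inequality give
$$k^{1/q}\,\mathbb E\|Z\|\le C_q\,\mathbb E\Big\|\sum_iZ_i\Big\|.\tag{1}$$
Define matrices recursively by
$$\Sigma_i=\sum_{j<i}U_jU_j^\top,\qquad U_i=P_i\langle Z_i\rangle^{1/2},$$
where $P_i$ projects onto the eigenspaces of $\Sigma_i$ with eigenvalues at most $k^{-2}$. Note that $P_i$ is independent of the $i$th martingale.

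For $j<i$ we have $\|U_j^\top U_i\|_{\rm op}\le\|P_i\Sigma_iP_i\|_{\rm op}^{1/2}\le1/k$. The diagonal blocks of the block matrix $(U_j^\top U_i)$ have norm at most $1$, so this matrix has norm at most $2$. Therefore $\sum_iU_iU_i^\top\preceq2I$. Also $\mathbb EU_iU_i^\top\preceq\delta I$. Running the martingales one after another shows that $2^{-1/2}\sum_iP_iZ_i$ is $k\delta$-small.

Since $I-P_i\preceq k^2\Sigma_i$, we have $\mathbb E(I-P_i)\preceq k^3\delta I$. By independence, each $(I-P_i)Z_i$ is $k^3\delta^2$-small. Now (1) gives
$$k^{2\alpha}w(\delta)\le C_q\big(\sqrt2\,w(k\delta)+k\,w(k^3\delta^2)\big),$$
and hence
$$\delta^{-\alpha}w(\delta)\le\beta_*\big(\sqrt2C_qk^{-\alpha}+C_qk^{1+\alpha}\delta^\alpha\big)\le\beta_*\big(\tfrac14+k^2\delta^\alpha\big).$$
If $\delta^\alpha\le1/\beta$, the right side is at most $\beta_*/2$. Otherwise $\delta^{-\alpha}w(\delta)\le\beta$, because $w\le1$. Thus $\beta_*\le\beta$. ∎

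We derive three consequences. The first is used in the lower bound.

**Lemma 3.2.** Let $f$ be a smooth gradient field of at most linear growth, with $\mathbb Ef(G)=0$ and $\operatorname{Cov}(f(G)-G)\preceq\delta_0I$. Then $\mathbb E\|G\|\le2\,\mathbb E\|f(G)\|$.

*Proof.* For a Brownian motion $B$, Itô's formula gives $f(B_1)=\int_0^1M_t\,dB_t$. Here $M_t$ is the Jacobian of a Gaussian smoothing of $f$, so it is symmetric. By the Itô isometry, $\mathbb E\int_0^1(I-M_t)^2dt\preceq\delta_0I$.

The matrices $M_t$ may be unbounded, so we truncate them. Obtain $U_t$ by applying $s\mapsto1/\max\{1,|s|\}$ to the eigenvalues of $M_t$. Then $M_tU_t$ is a symmetric contraction, and $(I-M_tU_t)^2\preceq(I-M_t)^2$. With an independent Brownian motion $B''$, define a new Brownian motion by
$$dB'_t=U_t\,dB_t+(I-U_t^2)^{1/2}dB''_t.$$
Put $\widehat M_t=\mathbb E[M_tU_t\mid B'_s,\ s\le t]$. Testing against stochastic integrals adapted to $B'$, and using Itô's representation theorem, gives
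$$\mathbb E[f(B_1)\mid B']=\int_0^1\widehat M_t\,dB'_t.$$
Thus $Z=B'_1-\mathbb E[f(B_1)\mid B']$ has integrand $I-\widehat M_t$, of operator norm at most $2$. Its covariance is at most $\delta_0I$ by conditional Jensen. So $Z/2$ is $\delta_0$-small, and Lemma 3.1 gives
$$\mathbb E\|G\|\le\mathbb E\|f(G)\|+\mathbb E\|Z\|\le\mathbb E\|f(G)\|+\tfrac12\mathbb E\|G\|.\qquad∎$$

**Lemma 3.3.** If $X$ is centered and log-concave with $0\prec\operatorname{Cov}X\preceq S$, then $\mathbb E\|X\|\le Cq\beta\,\ell(S)$.

*Proof.* By monotonicity, convolution with a small Gaussian, and a change of coordinates, we may assume that $\operatorname{Cov}X=S=I$ and that the potential $V$ of $X$ is smooth with bounded Hessian.

Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ be the stationary Langevin diffusion, and put $m_s(x)=\mathbb E[X_s\mid X_0=x]$. Since $V$ is convex, the distance between two solutions driven by the same $B$ does not increase. So $m_s$ is $1$-Lipschitz. Fact 2.2(4) gives $\operatorname{Cov}m_s(X)\preceq e^{-cs}I$.

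For an integer $T$,
$$X_T-m_T(X_0)=\sqrt2\int_0^T\nabla m_{T-t}(X_t)\,dB_t.$$
The contribution of $[T-j-1,T-j]$ has quadratic variation at most $2I$ and covariance at most $\operatorname{Cov}m_j(X)$. By Lemma 3.1, its expected norm is at most $\sqrt2\beta e^{-c\alpha j}\ell(I)$. Sum over $j$ and let $T\to\infty$. ∎

For $\ell_p$ norms, this comparison follows with constant $Cp$ by applying Fact 2.2(1) to each coordinate.

**Lemma 3.4.** Let $S_1,\dots,S_r$ be independent, identically distributed positive definite matrices with mean $\bar S$, where $r=\lceil\log_2d\rceil+1$. Then
$$R=\Big(\sum_{i=1}^r4^{-i}S_i^{-1}\Big)^{-1}\quad\text{satisfies}\quad\mathbb E\,\ell(R)\le6\delta_0^{-1/2}\ell(\bar S).$$

*Proof.* We claim that for every fixed $T\succ0$,
$$\mathbb E\,\ell(S_1:T)\le\delta_0^{-1/2}\ell(\bar S)+\tfrac14\ell(T).\tag{2}$$
Choose coordinates in which $T=I$ and $\bar S$ is diagonal. Let $P$ project onto the coordinates with $\bar S_{jj}\ge\delta_0$, and put $Z=(S_1:T)^{1/2}G$. Given $S_1$, the covariance of $PZ$ is at most $P\preceq\delta_0^{-1}\bar S$. The vector $(I-P)Z$ is $\delta_0$-small, because $S_1:T$ is at most both $I$ and $S_1$. This proves (2).

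Let $e_j$ be the value of $\mathbb E\,\ell(R)$ when $j$ matrices are used. We have $R=4(S_1:R')$, where $R'$ is built in the same way from the remaining matrices. So (2) gives $e_j\le2\delta_0^{-1/2}\ell(\bar S)+e_{j-1}/2$. Finally, $S_1\preceq\operatorname{tr}(\bar S^{-1}S_1)\,\bar S$ gives $e_1\le2\sqrt d\,\ell(\bar S)$. Solving the recursion proves the lemma. ∎

## 4 Lower bounds via Fisher information

The noise supplied by Lemma 2.1 need not be log-concave, and its covariance may be dominated by rare events. We therefore choose coordinates by a different rule.

**Lemma 4.1.** Let $X$ be $1$-regular with finite second moment, and let $0<\theta<1$. After a change of coordinates, $\operatorname{Cov}X\succeq(1-\theta)I$, and there are smooth gradient fields $f,\bar f$ of at most linear growth with the following properties. They satisfy $f(g)+\bar f(g)=g$, both have mean zero at $G$, and
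$$\begin{aligned}
\mathbb Ef(G)G^\top&=\theta I,&\operatorname{Cov}f(G)&\preceq\theta I,&\mathbb E\|f(G)\|_{K^\circ}&\le1,\\
\mathbb E\bar f(G)G^\top&=(1-\theta)I,&\operatorname{Cov}\bar f(G)&\preceq(1-\theta)I,&\mathbb E\|\bar f(G)\|_L&\le2\,\mathbb E\|X\|_L.
\end{aligned}$$

*Proof.* Let $h(\Sigma)$ be the differential entropy of $X+\Sigma^{1/2}G$, with $G$ independent of $X$. We minimize $h(\Sigma)-\frac\theta2\log\det\Sigma$ over $\Sigma\succ0$.

The marginals of $X$ on subspaces have log-densities with a common Euclidean Lipschitz constant, so their densities are uniformly bounded. Let $s_i$ be the eigenvalues of $\Sigma$. Bounding the Gaussian density on the eigenspaces with $s_i\ge1$, and the marginal density on the others, shows that the density of $X+\Sigma^{1/2}G$ is at most $C_X\prod_{s_i\ge1}s_i^{-1/2}$. Hence
$$h(\Sigma)-\frac\theta2\log\det\Sigma\ge\frac{\min\{\theta,1-\theta\}}2\sum_i|\log s_i|-\log C_X,$$
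and a minimizer exists. De Bruijn's identity says that $\nabla h(\Sigma)=\frac12J(X+\Sigma^{1/2}G)$. So at the minimizer this Fisher information equals $\theta\Sigma^{-1}$. Choose coordinates in which $\Sigma=I$.

Let $p$ be the density of $Z=X+G$, and put $s=-\nabla\log p$. Since $Z$ is $1$-regular, $s$ takes values in $K^\circ$. Differentiating the convolution gives
$$s(Z)=\mathbb E[G\mid Z],\qquad G-s(Z)=\mathbb E[X\mid Z]-X.$$
Thus $\mathbb Es(Z)G^\top=\operatorname{Cov}s(Z)=\theta I$, and $(1-\theta)I=\operatorname{Cov}(G-s(Z))\preceq\operatorname{Cov}X$.

Define $f(g)=\mathbb E\,s(X+g)$ and $\bar f(g)=g-f(g)$. These are gradient fields. Their values at $G$ are the conditional expectations of $s(Z)$ and $G-s(Z)$ given $G$. The remaining claims follow from Jensen's inequality. ∎

**Lemma 4.2.** Let $u$ be a smooth gradient field of at most linear growth, and let $0<\delta\le1$. Suppose that
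$$\mathbb Eu(G)=0,\qquad\mathbb Eu(G)G^\top=\delta I,\qquad\operatorname{Cov}u(G)\preceq I,\qquad\mathbb E\|u(G)\|_D\le b.$$
Then $128\,b^2\delta^{-4}I$ is admissible for $D$.

*Proof.* Put $\rho=\delta/4$ and $u_\rho(g)=\mathbb E\,u(\rho g+\sqrt{1-\rho^2}\,G)$. The Jacobian of $u_\rho$ is symmetric and has mean $\rho\delta I$. For a unit vector $v$, let $m_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $\langle u,v\rangle$. Then $\sum_jm_j\le1$, so
$$\mathbb E|(\nabla u_\rho(G)-\rho\delta I)v|^2=\sum_{j\ge2}j\rho^{2j}m_j\le2\rho^4=\tfrac18(\rho\delta)^2.$$
Apply Lemma 2.6 with every $f_k=u_\rho$ and $\sigma=\delta^2/4$. The resulting $Y$ has $J(Y)\preceq128\delta^{-4}I$, and $\mathbb E\|Y\|_D\le b$ by convexity. So $Y/b$ is the required witness. ∎

*Proof of Theorem 1.1.* Take $X$ from Lemma 2.1, and write $b=\mathbb E\|X\|_L$. It suffices to show that $\Gamma(D,N)\le46\,\delta_0^{-2}b$.

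In Case I, apply Lemma 4.1 with $\theta=\delta_0$. Lemma 3.2 applied to $\bar f$ gives $\ell_L(I)\le4b$. Lemma 4.2 applied to $f$ shows that $128\delta_0^{-4}I$ is admissible for $K^\circ$.

In Case II, take $\theta=1-\delta_0$. Lemma 3.2 applied to $f$ gives $\ell_{K^\circ}(I)\le2$. Lemma 4.2 applied to $\bar f$ shows that $128(2b)^2\delta_0^{-4}I$ is admissible for $L$.

In both cases $\Gamma(D,N)\le4\sqrt{128}\,\delta_0^{-2}b$. ∎

## 5 Noise from a killed random walk

For $A\succ0$, let $\lambda=\lambda(D,A)$ be the infimum of $\operatorname{tr}(AS)$ over matrices $S$ admissible for $D$. We construct two distributions whose quality is governed by $\lambda$. This section does not use cotype.

Choose coordinates in which $A=I$, and suppose $P^{-1}B_2^d\subseteq D\subseteq PB_2^d$. In this section, $\mathrm{poly}$ denotes a polynomial in $d$ and $P$. Fact 2.5 gives
$$\frac1{16P^2}\le\lambda\le d^2P^2.$$
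Put $\tau=c_0/(d^2P^2)$ for a sufficiently small universal $c_0$, so that $\tau\lambda\le c_0$. Let $H_s$ denote convolution with the Gaussian density of covariance $sI$, and define
$$u_0=1_D,\qquad u_{t+1}=1_D\cdot H_\tau u_t.$$
Thus $u_t(y)$ is the probability that a Gaussian walk from $y$ stays in $D$ for $t$ steps. Each $u_t$ is even and log-concave.

**Lemma 5.1.** There are $M\le e^{\rm poly}$ and a function $0\le\phi\le M$ supported on $D$, with $\|\phi\|_2=1$, such that $u_t\ge e^{-C\tau\lambda t}\phi/M$ for all $t$.

*Proof.* Let the density $\psi^2$ witness an admissible $S$, and put $\chi(y)=\min\{1,(3-\|y\|_D)_+\}$. Markov's inequality gives $\|\chi\psi\|_2^2\ge1/2$. Since $\nabla\chi\in D^\circ$ almost everywhere, Fact 2.5 gives $|\nabla\chi|^2\le16\operatorname{tr}S$. Hence $\|\nabla(\chi\psi)\|_2^2\le33\operatorname{tr}S$.

Take $S$ nearly optimal, shrink the support by a factor $3$, and normalize. This gives $g$ supported on $D$ with $\|g\|_2=1$ and $\|\nabla g\|_2^2\le C\lambda$. By Plancherel's theorem, $\langle g,H_\tau g\rangle\ge1-C\tau\lambda$.

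The operator $1_DH_\tau1_D$ is compact and self-adjoint, with a nonnegative kernel. Its top eigenvalue $\mu$ is therefore at least $e^{-C\tau\lambda}\ge1/2$, and it has a nonnegative unit eigenfunction $\phi$. The Cauchy–Schwarz inequality gives $\phi\le2(4\pi\tau)^{-d/4}=:M$. Apply the operator $t$ times to the inequality $u_0\ge\phi/M$. ∎

Fix $T=\mathrm{poly}$ large enough that $\tau\lambda T$ exceeds the polynomial terms in the next two proofs. Those terms do not depend on $T$.

**Proposition 5.2.** Let $Y$ have density proportional to $(H_\tau u_T)^2$. Then $Y$ is symmetric and log-concave, $\mathbb E\|Y\|_D\le C$, and $\operatorname{tr}J(Y)\le C\lambda$.

*Proof.* Since $\|u_{t+1}\|_2^2=\langle u_t,u_{t+2}\rangle$, the ratios $\|u_{t+1}\|_2/\|u_t\|_2$ are nondecreasing. By Lemma 5.1, the first $T$ of them have product at least $e^{-C\tau\lambda T-\rm poly}$. Hence
$$e^{-C\tau\lambda}\|u_T\|_2\le\|u_{T+1}\|_2\le\|H_\tau u_T\|_2\le\|u_T\|_2.\tag{3}$$
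So $\Pr(Y\in D)=\|u_{T+1}\|_2^2/\|H_\tau u_T\|_2^2\ge2/3$, and Fact 2.2(1) bounds $\mathbb E\|Y\|_D$.

The function $s\mapsto\log\|H_su_T\|_2^2$ is convex by Plancherel's theorem, and its derivative at $\tau$ is $-\frac14\operatorname{tr}J(Y)$. This derivative is at least the average slope on $[0,\tau]$, which is at least $-C\lambda$ by (3). ∎

For the second distribution, define the even convex functions
$$\Lambda_t(x)=\log\int e^{\langle x,y\rangle}u_t(y)^2\,dy,\qquad V_t(x)=2\Lambda_t(x)+|x|/P.$$
Let $X_t$ have density proportional to $e^{-V_t}$. The gradient of $V_t$ lies in $3D$, so $X_t$ is $3$-regular when $D=K^\circ$.

**Proposition 5.3.** For some $t<T$ we have $\mathbb E|X_t|^2\le C\lambda$.

*Proof.* Reweighting by $e^{-|x|/P}$ can only decrease the second moment. It therefore suffices to treat the vector $X'_t$ with density $e^{-2\Lambda_t}/Z_t$, where $Z_t=\int e^{-2\Lambda_t}$. We show that a large second moment makes $Z_t$ grow quickly, and then that $Z_t$ grows slowly on average.

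Fix $t$. For $0\le s\le\tau$ put
$$\psi_{s,x}(y)=e^{\langle x,y\rangle/2}H_su_t(y),\qquad\Phi_s(x)=\log\int\psi_{s,x}^2.$$
For $s>0$, let $J_{s,x}$ be the Fisher information of the density proportional to $\psi_{s,x}^2$. The covariance of that density is $\nabla^2\Phi_s(x)$. The heat equation and integration by parts give
$$\partial_s\int\psi_{s,x}^2=\frac{|x|^2}4\int\psi_{s,x}^2-\int|\nabla\psi_{s,x}|^2,$$
that is,
$$\partial_s\Phi_s(x)=\tfrac14\big(|x|^2-\operatorname{tr}J_{s,x}\big).\tag{4}$$
In particular, $\Phi_s\le\Lambda_t+s|x|^2/4$.

Apply Cramér–Rao for each $x$, and then Brascamp–Lieb to the even density proportional to $e^{-2\Phi_s}$:
$$\int\operatorname{tr}J_{s,x}\,e^{-2\Phi_s}dx\ge\int\operatorname{tr}(\nabla^2\Phi_s)^{-1}e^{-2\Phi_s}dx\ge2\int|x|^2e^{-2\Phi_s}dx.$$
Together with (4), this gives
$$\int e^{-2\Phi_\tau}-Z_t\ge\frac12\int_0^\tau\!\!\int|x|^2e^{-2\Phi_s}\,dx\,ds\ge\int\big(1-e^{-\tau|x|^2/2}\big)e^{-2\Lambda_t}dx.$$
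To justify exchanging the integrals, note that the even functions $H_su_t$ form a compact subset of $L^2\setminus\{0\}$. So $e^{-2\Phi_s}$ decays exponentially in $x$, uniformly in $s$, which handles the term in $|x|^2$. The Fisher information term is nonnegative.

Since $u_{t+1}\le H_\tau u_t$, we have $\Lambda_{t+1}\le\Phi_\tau$. Therefore
$$Z_{t+1}/Z_t\ge1+\mathbb E\big[1-e^{-\tau|X'_t|^2/2}\big]\ge1+c\min\{1,\tau\,\mathbb E|X'_t|^2\},\tag{5}$$
where the last step uses Fact 2.2(1).

Next, $\Lambda_0(x)\le\log\operatorname{vol}D+P|x|$, so $Z_0\ge e^{-\rm poly}$. The density $\phi^2$ gives mass at most $1/2$ to every slab of half-width $r=(4M^2(2P)^{d-1})^{-1}$. By Lemma 5.1 and the evenness of $u_T$,
$$e^{\Lambda_T(x)}=\int\cosh\langle x,y\rangle\,u_T^2\,dy\ge\frac{e^{-C\tau\lambda T}}{2M^2}\cosh(r|x|).$$
Thus $Z_T\le e^{C\tau\lambda T+\rm poly}$, and some $t<T$ has $Z_{t+1}/Z_t\le e^{C\tau\lambda}$. As $\tau\lambda\le c_0$ is small, (5) gives $\mathbb E|X'_t|^2\le C\lambda$. ∎

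The following definition lets us treat the two cases together.

**Definition 5.4.** A *component* is a pair $(X,S)$, where $X$ is a symmetric log-concave vector and $S$ is a matrix, such that:

- in Case I, $X$ is $3$-regular and $\operatorname{Cov}X\preceq S$;
- in Case II, $\mathbb E\|X\|_L\le C$ and $J(X)\preceq S$, with $C$ the constant of Proposition 5.2.

**Corollary 5.5.** For every $A\succ0$, the constructions above give a component with $\operatorname{tr}(AS)\le C\lambda(D,A)$. For every component, $CS$ is admissible for $D$.

*Proof.* The first claim is Proposition 5.3 or 5.2 in the original coordinates. In Case II the second claim follows by scaling. In Case I, apply Lemma 4.1 to $3X$ with $\theta=1/2$. In the resulting coordinates $9S\succeq I/2$, and Lemma 4.2 shows that $2048I$ is admissible for $K^\circ$. ∎

## 6 Matching upper bounds

Write $\ell=\ell_N$ and $\Gamma=\Gamma(D,N)$. From now on, $\mathrm{poly}$ denotes a polynomial in $d$. We change coordinates and rescale $N$ so that
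$$P_0^{-1}B_2^d\subseteq D\subseteq B_2^d\quad\text{with }P_0=\mathrm{poly},\qquad\max_i\|e_i\|_N=1.\tag{6}$$
Rescaling $N$ multiplies $\mathrm{opt}$ and $\Gamma$ by the same factor. By Fact 2.5, the matrix $S_0=dP_0^2I$ is admissible and every admissible matrix is at least $I/16$. In particular $\Gamma\ge c$, and every component has $S\succeq cI$.

### 6.1 Choosing the components

We use the Frank–Wolfe method. Although $\ell$ is not convex, closure under parallel sums makes every approximate stationary point a global minimum up to a constant factor.

**Lemma 6.1.** With polynomially many applications of Corollary 5.5, one obtains a distribution on components whose mean matrix $\bar S$ satisfies $\ell(\bar S)\le C\Gamma$. All matrices $A$ and $S$ that occur have eigenvalues between $1/\mathrm{poly}$ and $\mathrm{poly}$.

*Proof.* We maintain a distribution with mean matrix $\Sigma$, starting from the component for $A=I$. Put $A_0=\nabla\ell(\Sigma)$. Monotonicity and homogeneity give $A_0\succeq0$ and $\operatorname{tr}(A_0\Sigma)=\ell(\Sigma)/2$.

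Let $\eta=1/\operatorname{tr}S_0$. Choose any $A$ with $A_0+\eta I\preceq A\preceq A_0+3\eta I$, and obtain its component $(X,S)$. Apply either of the following rules whose condition holds. The conditions overlap so that an estimate of $\ell(\Sigma)$ suffices.

- If $\operatorname{tr}(AS)\le\ell(\Sigma)/4$, mix in the new component with a small weight $\gamma$ and repeat.
- If $\operatorname{tr}(AS)\ge\ell(\Sigma)/8$, stop.

*Number of steps.* Initially $\ell(\Sigma)\le\mathrm{poly}$. As long as $\ell(\Sigma)$ has not increased, the bound $\Sigma\succeq cI$ gives $\operatorname{tr}A\le\mathrm{poly}$. Then $\eta\operatorname{tr}S\le C\operatorname{tr}(AS_0)$ gives $S\preceq\mathrm{poly}\cdot I$. Between $cI$ and $\mathrm{poly}\cdot I$, the second derivatives of $\ell$ are polynomially bounded, as one sees by differentiating the Gaussian density.

Under the first rule, the derivative of $\ell$ in direction $S-\Sigma$ is at most $-\ell(\Sigma)/4\le-c$. A suitable $\gamma=1/\mathrm{poly}$ therefore decreases $\ell$ by $1/\mathrm{poly}$, and the process stops after polynomially many steps.

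*Quality at the end.* There is an admissible $S_*$ with $\ell(S_*)\le4\Gamma$ and $S_*\preceq4S_0$: take $4(S':S_0)$ for a nearly optimal $S'$. By Corollary 5.5 and Fact 2.5, $C(\Sigma:S_*)$ is admissible. So when we stop,
$$\ell(\Sigma)\le C\lambda(D,A)\le C\operatorname{tr}\big(A_0(\Sigma:S_*)\big)+C.$$
Compute this trace in coordinates where $\Sigma=I$ and $S_*=\operatorname{diag}(s_i^2)$ with $s_i>0$. There $(A_0)_{ii}=\frac12\mathbb E[G_i\,\partial_i\|G\|_N]\ge0$. Since $s^2/(1+s^2)\le s/2$,
$$\operatorname{tr}\big(A_0(\Sigma:S_*)\big)\le\tfrac14\,\mathbb E\big\langle\nabla\|G\|_N,\,S_*^{1/2}G\big\rangle\le\tfrac14\ell(S_*)\le\Gamma.$$
As $\Gamma\ge c$, the lemma follows. ∎

Both mechanisms begin by drawing $r=\lceil\log_2d\rceil+1$ independent components $(X_i,S_i)$ from this distribution and forming $R=(\sum_i4^{-i}S_i^{-1})^{-1}$. Lemmas 3.4 and 6.1 give
$$\mathbb E\,\ell(R)\le\kappa\Gamma.\tag{7}$$
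The draw does not depend on the database. We condition on it, take the $X_i$ independent, and give a private mechanism with error at most $\kappa\,\ell(R)/\varepsilon$. By (7), this proves Theorem 1.2.

### 6.2 Error norms of finite cotype

> **Mechanism for Case I.**
> 1. For $i=1,\dots,r$, compute $a_i=Fx+(3\cdot2^i/\varepsilon)X_i$.
> 2. Output $\sum_i4^{-i}RS_i^{-1}a_i$.

The $i$th answer is $2^{-i}\varepsilon$-differentially private, so the output is $\varepsilon$-differentially private. The matrices $4^{-i}RS_i^{-1}$ sum to $I$. The error vector is therefore symmetric and log-concave, with covariance at most
$$\frac9{\varepsilon^2}\sum_i4^{-i}RS_i^{-1}R=\frac9{\varepsilon^2}R.$$
By Lemma 3.3, its expected norm is at most $\kappa\,\ell(R)/\varepsilon$.

### 6.3 Arbitrary error norms

In Case II the components are already accurate, and we must make them private. Put $X=\sum_i2^{-i}X_i$. This vector is symmetric and log-concave, with $\mathbb E\|X\|_L\le C$. Stam's inequality gives $J(X)\preceq R$.

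Let $t=16^{-q}$, and let $X^{(1)},\dots,X^{(m)}$ be independent copies of $X$. Define
$$Y=\sum_{j=1}^m2^{-j}X^{(j)}+2^{-m-1}\sqrt t\,R^{-1/2}G.$$
Since $R\succeq cI$, some $m=O(\log(2d))$ gives $\mathbb E\|Y\|_L\le C$. Write $e^{-V}$ for the density of $Y$, and choose $a$ between $4^{q+1}\beta\,\ell(R)$ and twice that value.

> **Mechanism for Case II.**
> 1. Put $\widehat V(z)=\min_v\{V(z-v)+5a\|v\|_K\}$.
> 2. Draw $\widehat X$ with density proportional to $e^{-\widehat V}$, and output $Fx+(5a/\varepsilon)\widehat X$.

The vector $\widehat X$ is $5a$-regular by construction, so the mechanism is $\varepsilon$-differentially private. It remains to show that $\mathbb E\|\widehat X\|_L\le C$.

**Lemma 6.2.** $\mathbb E\|\nabla V(Y)\|_{K^\circ}\le a$.

*Proof.* Use coordinates in which $R=I$. Let $Z=X+\sqrt t\,G'$, with $G'$ an independent Gaussian. Apply Fact 2.2(3) to the law of $X$ given $Z$. This represents $X$ as $f(Z,G)$, with $G$ independent of $Z$, where the Jacobian in $G$ is $\sqrt t(I-Q)$ and $0\preceq Q\preceq I$.

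The Gaussian Poincaré inequality gives
$$\mathbb E\operatorname{Cov}(X\mid Z)\preceq t\,\mathbb E(I-Q)^2\preceq t(I-\mathbb EQ).$$
On the other hand, the computation in Lemma 4.1 gives $\mathbb E\operatorname{Cov}(X\mid Z)=tI-t^2J(Z)$, and $J(Z)\preceq J(X)\preceq I$. Hence $\mathbb EQ^2\preceq\mathbb EQ\preceq tI$.

So $Y$ has the form of Lemma 2.6, with $\sigma=\sqrt t$, $\eta=t$, and last map $g\mapsto\sqrt t\,g$. Each $\Pi_{j-1}$ is a contraction, so $\Pi_{j-1}G_j$ is $t^{j-1}$-small. Since $\nabla V(Y)=\mathbb E[W\mid Y]$ and $t^\alpha=1/4$, Lemma 3.1 gives
$$\mathbb E\|\nabla V(Y)\|_{K^\circ}\le t^{-1/2}\sum_{j\ge1}2^j\beta\,4^{-(j-1)}\ell(R)=4^{q+1}\beta\,\ell(R).\qquad∎$$

**Lemma 6.3.** $\mathbb E\|\widehat X\|_L\le C$.

*Proof.* For $s\ge0$, put $p_s(z)=\max_{v\in sK}e^{-V(z-v)}$ and $g(s)=\int p_s$. The function $p_s(z)$ is jointly log-concave, so $g$ is log-concave. Also $g(0)=1$.

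Convexity of $V$ gives $g(s)\le\mathbb E\exp(s\|\nabla V(Y)\|_{K^\circ})$. This is finite because $Y$ has a Gaussian summand, which makes $\nabla V(Y)$ a conditional expectation of a Gaussian vector. By Lemma 6.2, the right derivative of $\log g$ at zero is at most $a$. Hence $g(s)\le e^{as}$.

Since $p_s$ increases with $s$,
$$e^{-V}\le e^{-\widehat V}\le\int_0^\infty5a\,e^{-5as}p_s\,ds.$$
It follows that $\int e^{-\widehat V}\le5/4$. By Markov's inequality for $Y$,
$$\Pr\big(\|\widehat X\|_L\le6\,\mathbb E\|Y\|_L\big)\ge\tfrac56\cdot\tfrac45=\tfrac23.$$
The function $\widehat V$ is convex, so Fact 2.2(1) completes the proof. ∎

## 7 Efficient implementation of the mechanisms

We now prove Theorem 1.3. The ellipsoid method [GLS88] produces the normalization (6). We use three further algorithms. Each concerns a convex function $U$ with polynomial Lipschitz constant, defined on a convex body of polynomial dimension. The body is given by a membership oracle and lies between known balls of radii $1/\mathrm{poly}$ and $\mathrm{poly}$.

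- **(A)** Given an evaluation oracle, one can estimate $\int e^{-U}$ within a factor $1+\eta$, and sample from the density proportional to $e^{-U}$ within total variation $\eta$, in time $\mathrm{poly}(d,1/\eta)$ [AK91, LV06].
- **(B)** Given values of $U$ with error at most $\eta/\mathrm{poly}$, one can find $\min U$ within $\eta$ in time $\mathrm{poly}(d,1/\eta)$ [BLNR15].
- **(C)** On a cube, the lazy Metropolis walk with weights $e^{-U}$ on a grid of sufficiently small inverse polynomial mesh has inverse polynomial spectral gap [AK91].

Repetition reduces the failure probability of the estimates in (A) and (B) to $\zeta$, at a cost polynomial in $\log(1/\zeta)$.

### 7.1 Evaluating the potentials

In the coordinates of Section 5, and up to a known factor,
$$e^{\Lambda_t(x)}=\int_{D^{2t+1}}\exp\Big(\langle x,y_0\rangle-\frac1{2\tau}\sum_{i=-t}^{t-1}|y_{i+1}-y_i|^2\Big)\,dy_{-t}\cdots dy_t.$$
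So (A) evaluates $V_t$.

Similarly, the vector of Proposition 5.2 is the middle point of a path $y_{-T-1},\dots,y_{T+1}$ with the same Gaussian weights, in which every point except $y_0$ is confined to $D$. The density of the vector $Y$ in Section 6.3 is, up to normalization, an integral over $rm$ such paths. The unconfined points can be integrated out in closed form. What remains is the exponential of a concave quadratic on a product of copies of $D$. Thus (A) evaluates $V$, up to an additive constant that plays no role.

Both kinds of potential $U\in\{V_t,\widehat V\}$ satisfy
$$|x|/\mathrm{poly}-\mathrm{poly}\le U(x)-U(0)\le\mathrm{poly}\cdot(1+|x|^2).\tag{8}$$
For $V_t$ this is immediate from the definition. For $V$, the upper bound holds because the Gaussian summand gives $\nabla^2V\preceq\mathrm{poly}\cdot I$.

For the lower bound on $V$, suppose $V(x)\le V(0)+1$. Then $V((x+y)/2)\le V(y)+1/2$ for all $y$. Integrating over $\langle x,y\rangle\ge0$ gives $\Pr(|Y|\ge|x|/2)\ge2^{-d-2}$. Since $\mathbb E|Y|\le C$, Fact 2.2(1) forces $|x|\le Cd$. Convexity now gives $V(x)-V(0)\ge|x|/(Cd)-1$.

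Both bounds pass to $\widehat V$, because $\widehat V\le V$, $\widehat V(0)=V(0)$, $a\ge c$ and $K\subseteq\sqrt d\,B_2^d$. They also confine the minimizer defining $\widehat V(x)$ to $\|v\|_K\le\mathrm{poly}(d,|x|)$. After writing $v$ in coordinates that round $K$, we evaluate $\widehat V$ by (B).

In summary, each $U$ can be evaluated within $\eta$, with failure probability $\zeta$, in time polynomial in $d$, $|x|$, $1/\eta$ and $\log(1/\zeta)$.

### 7.2 Sampling with pure privacy

Pure privacy requires pointwise control of the density. As in [HT10, BST14], we use a grid walk. We then mix in a little wide noise to absorb the remaining errors.

**Lemma 7.1.** Let $U$ be convex, satisfy (8), and be evaluable as above. Let $p\propto e^{-U}$, and let $w\propto e^{-|x|/b}$ for a sufficiently large $b=\mathrm{poly}$. For $0<\eta,\rho<1/2$, one can sample in time $\mathrm{poly}(d,1/\eta,1/\rho)$ from a density that is everywhere within a factor $e^{O(\eta)}$ of $(1-\rho)p+\rho w$.

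*Proof.* Polynomials in this proof may also involve $1/\eta$ and $1/\rho$. By (8), there is a cube of polynomial side outside which $p\le\eta\rho w$. On this cube $w\ge e^{-\rm poly}$. By convexity and (8), $U$ has a polynomial Lipschitz constant there. Divide the cube into equal cells of inverse polynomial side, on each of which $U$ varies by at most $\eta$.

Run the Metropolis walk on the cell centers. Estimate $U$ within $\eta$ when a center is first examined, and store the estimate. For the analysis, regard all estimates as drawn in advance. There are $e^{\rm poly}$ centers, so we can make all estimates accurate except with probability $\zeta$, for any prescribed $\zeta=e^{-\rm poly}$.

When they are accurate, the stationary weights and edge flows change by factors $e^{O(\eta)}$. So the spectral gap in (C) remains inverse polynomial, and polynomially many steps bring the walk within total variation $\zeta$ of its stationary law.

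Take a uniform point of the final cell. On the cube, its density is within a factor $e^{O(\eta)}$ of $p$, up to an additive error of $O(\zeta)$ divided by the cell volume. Choose $\zeta$ so that this additive error is at most $\eta\rho w$ on the cube. Output the point with probability $1-\rho$, and otherwise output an exact sample from $w$. The claimed bound holds both inside and outside the cube. ∎

### 7.3 Proof of Theorem 1.3

*Preprocessing.* To run Lemma 6.1, we need estimates of three kinds.

- The value and gradient of $\ell$ are Gaussian expectations.
- In Case I, we estimate $\operatorname{Cov}X_t$ for each $t<T$ using Lemma 7.1, and keep the $t$ with the least weighted trace.
- In Case II, we sample the path of Section 7.1 by (A). Its two halves are independent given $y_0$, and the negative log-density of $y_0$ has gradient $\frac2\tau\mathbb E[y_0-y_1\mid y_0]$. So, in the coordinates of Section 5,
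$$J(y_0)=\frac4{\tau^2}\,\mathbb E\,(y_0-y_1)(y_0-y_{-1})^\top.$$

All these quantities are means of variables with polynomially bounded second moments. Polynomially many samples therefore give any prescribed inverse polynomial accuracy and failure probability. The covariance and Fisher matrices are at least $cI$ under (6), so we obtain an $S$ between the true matrix and twice that matrix. This changes only the constants in Corollary 5.5.

We clip all estimates to their known polynomial ranges and cap the number of iterations. Then (8) and the running time bounds hold even when an estimate fails.

*Privacy.* Draw each $X_i$, or $\widehat X$, by Lemma 7.1, and double the scale of the noise. By (6), $K\subseteq\mathrm{poly}\cdot B_2^d$ in both cases. For $b$ large enough, $w$ is therefore at least as regular as $p$, and so is their mixture. With exact samples from these mixtures, the mechanism would be $\varepsilon/2$-differentially private. The pointwise sampling errors add $O(r\eta)$, which is at most $\varepsilon/2$ for $\eta=c\varepsilon/r$. This holds for every outcome of the preprocessing, which never reads the database.

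*Error.* The sampling errors multiply the expected error by at most $e^{O(r\eta)}\le C$. If the preprocessing fails, or if some sample comes from $w$, the expected error is at most $\mathrm{poly}/\varepsilon$. We choose $\rho$ and the failure probability to be small enough inverse polynomials that these events contribute at most $1/\varepsilon\le C\Gamma/\varepsilon$. By Section 6, the total error is at most $\kappa\Gamma/\varepsilon$. By Theorem 1.1, this is at most $\kappa\cdot\mathrm{opt}$. ∎
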